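# Survey Bandits with Near-Optimal Interactive Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker must find which of $K$ linear scores is largest for a user, and pays for each feature it asks about. We give a polynomial-time interactive survey that always finds the best arm. Its expected cost exceeds that of the optimal decision tree by a factor polylogarithmic in $K$ and in the integer range of the scores. The answers may be independent with arbitrary distributions, or may follow a latent class model. Earlier techniques lose a factor linear in $K$, and a logarithmic loss is unavoidable unless NP ⊆ BPP. As a consequence, survey bandits can have both the regret of LinUCB and near-minimal long-run survey cost, with no sparsity or beta-min assumption.

## 1 Introduction

Personalizing a decision takes information about the person, and this information often has to be asked for. Krishnamurthy and Athey (2020) model this with survey bandits: linear contextual bandits in which the decision maker chooses which features to collect. Their aim is to keep regret low and, subject to that, to ask as few questions as possible. They prove regret bounds under a beta-min condition. For survey length they give a heuristic interactive protocol and simulations, but no guarantee.

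Picture a clinic that selects one of $K$ treatments from a long intake form. Every item matters for some patient, yet for most patients a few answers settle the choice. Which few depends on the answers themselves. The shortest interview is an optimal decision tree, which is NP-hard to compute even when the rewards are known. Can an efficient algorithm come close to this tree, and can it do so while learning the rewards?

**Our contributions:** It can do both.

1. *A near-optimal survey (Theorem 1 and Corollary 1).* Take $K$ additive integer scores with values in $[0,W]$, arbitrary question costs, and answers drawn from a mixture of $m$ product distributions. We find the best arm in polynomial time, without error, at expected cost
$$O\big(\log(2m)\,\log^2K\,\log^2(KW)\big)$$
times that of the optimal decision tree. The factor does not depend on the costs or on the answer probabilities.
2. *A survey bandit with both guarantees (Theorem 2).* With $d$ features, $T$ users and unknown linear rewards, regret is $\tilde O(d\sqrt{KT})$ for arbitrary contexts. This is the rate of Krishnamurthy and Athey, without beta-min. For independent answers, or a known latent class model, the long-run cost per user is within a polylogarithmic factor of the optimal survey that knows the rewards.
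3. *Lower bounds (Section 8).* Some logarithmic loss is necessary in polynomial time. When best arms are unique and all answer vectors can occur, no policy with sublinear regret beats our benchmark in the long run.

Confirming that a given arm is best is a covering problem. The difficulty is that there are $K$ such problems, and progress on one need not help with the others. We attach to each arm a fixed, cheap set of questions. We then sample a plausible winner and ask its set, together with the questions that many arms share. The sampled arm is usually wrong. Even so, we prove that the answers carry a constant amount of information about the true winner, so $O(\log K)$ such rounds suffice.

**Related work:** Bouneffouf et al. (2017) and Foster et al. (2016) fix the number of features observed per round. Atan and van der Schaar (2016) compete with the best adaptive observation policy, but their bounds are not polynomial in the number of observations.

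The closest work is on stochastic function evaluation. For independent binary answers, Deshpande et al. (2014) obtain ratio 3 for comparing two linear scores, and $O(\log(KW))$ for *ranking* $K$ of them. Ranking can be far more expensive than finding the winner (Section 8). Applied to the winner, their construction multiplies $K$ goal values and gives $O(K\log(KW))$. We know of no earlier ratio sublinear in $K$ for the general problem, even for fair bits and unit costs.

Several neighbouring problems are better understood. Hellerstein et al. (2024) give constant ratios for plurality elections. Ghuge et al. (2022) give $O(k^2\log k)$ for explainable evaluation of $k$ halfspaces. Megow and Schlöter (2023) find the smallest of many sums together with its value, with a ratio that depends on how balanced the distributions are. Blanc et al. (2021) allow errors and treat all Boolean functions of fair bits. Their ratio grows with total influence, which can be of order $\sqrt d$ already for two arms.

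We borrow several ideas:

- Sampling a winner and charging its entropy follows Thompson (1933) and Russo and Van Roy (2016).
- Conflicts between certificates appear in Blum and Impagliazzo (1987), and asking popular queries first appears in Impagliazzo and Rudich (1989).
- Fixed sets that outdo an adaptive strategy at a critical scale appear in Jiang et al. (2020) and Ghuge et al. (2022).
- Our verification step is adaptive greedy covering (Golovin and Krause, 2011), and the doubling argument follows Im et al. (2016).
- Section 5 adapts correlation rounding (Raghavendra and Tan, 2012), with a Hellinger estimate in the spirit of Jayram (2009).

The main new steps are Lemmas 1 and 2.

## 2 Preliminaries

### 2.1 Problem Setting

There are $d$ questions and $K\ge2$ arms. Question $j$ has a cost $c_j>0$ and a finite answer set $\Omega_j$. A user is a vector $x\in\Omega:=\prod_j\Omega_j$. The expected reward, or *score*, of arm $a$ is additive:
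$$f_a(x)=\sum_{j=1}^d f_{a,j}(x_j).$$
This includes linear rewards with an intercept. At time $t\le T$ a user $X_t$ arrives. The decision maker asks questions one at a time, assigns an arm $a_t$, and sees a noisy value of $f_{a_t}(X_t)$.

**Some notation:** For $J\subseteq[d]$, let $x_J$ be the answers in $J$ and let $c(J):=\sum_{j\in J}c_j$. Put $\bar c:=c([d])$. Let $A(x)$ be the arm with the largest score, with ties going to the smallest index. We write TV for total variation distance. Entropy and mutual information are in nats.

**Definition 1 (Safe survey).** The answers $x_J$ *certify* arm $a$ with margin $M\ge0$ if $f_a(z)-f_b(z)>M$ for all $b\ne a$ and all $z\in\Omega$ with $z_J=x_J$. A decision tree is *$M$-safe* if it stops only when it holds such a certificate or has asked every question. In either case we say that it has *finished*.

**Target policy:** The target policy knows $f$ and the law $P$ of a user, and runs an $M$-safe tree of least expected cost. Call this cost $\mathrm{OPT}_M(f,P)$. If there are no ties, $\mathrm{OPT}_0$ is the cost of the cheapest survey that always finds the best arm.

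**Regret and survey cost:** These are $R_T:=\sum_t(\max_af_a(X_t)-f_{a_t}(X_t))$ and the total cost $Q_T$ of all questions asked.

### 2.2 Assumptions

Sections 3–6 concern one user $X\sim P$, with $f$, $P$ and $M$ given. They use two assumptions.

**Assumption 1 (Latent classes).** There is a hidden variable $Z\in[m]$ given which $X_1,\dots,X_d$ are independent.

The case $m=1$ is independence. Any distribution supported on $m$ points also qualifies.

**Assumption 2 (Integer scores).** Each $f_{a,j}$ is integer-valued, $0\le f_a\le W$ for some $W\ge2$, and $M$ is an integer with $0\le M<W$.

Fix an optimal deterministic $M$-safe tree and call it the *benchmark*. Let $S=S(X)$ be the set of questions it asks, and let $A=A(X)$. Its leaf determines $S$, $X_S$ and $A$. If $c(S)<\bar c$, then $X_S$ certifies $A$.

When our algorithm receives answer $v$ to question $j$, we replace $\Omega_j$ by $\{v\}$ and condition $P$ on this answer. Both assumptions persist, and the benchmark remains safe. We keep charging the benchmark for all of $S$, so $c(S)$ is the same random variable throughout. All other quantities refer to the current instance.

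We fix $\varepsilon:=1/100$.

## 3 Evidence Sets

In Sections 3 and 4, $P$ is a product distribution and $0<D<\bar c$ is a guess of the benchmark's cost.

### 3.1 Evidence

The *evidence* that answer $v$ to question $j$ gives for $a$ against $b$ is
$$g_j^{ab}(v):=(f_{a,j}-f_{b,j})(v)-\min_{v'\in\Omega_j}(f_{a,j}-f_{b,j})(v').$$
Let $G^{ab}(J,x):=\sum_{j\in J}g_j^{ab}(x_j)$, an integer in $[0,2W]$, and let $\mu^{ab}:=\min_\Omega(f_a-f_b)$. Then
$$\min_{z:\,z_J=x_J}\big(f_a(z)-f_b(z)\big)=\mu^{ab}+G^{ab}(J,x).\tag{1}$$

The sum $w_j^{ab}:=g_j^{ab}(v)+g_j^{ba}(v)$ does not depend on $v$. Call $j$ *reliable* for $(a,b)$ if $\mathbb E\,g_j^{ab}(X_j)\ge w_j^{ab}/2$. Every question is reliable for at least one of $(a,b)$ and $(b,a)$.

We measure evidence on a roughly logarithmic scale. Let $k_0:=\lceil\log_2 2W\rceil$ and $\ell:=16(k_0+1)$, and define
$$\phi(u):=16\sum_{k=0}^{k_0}\big(1-2^{-u/2^k}\big),\qquad \psi(u,v):=\phi(u+v)-\phi(u).$$
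On $[0,\infty)$, the function $\phi$ is increasing and concave with values in $[0,\ell]$. Hence $\psi(u,\cdot)$ is concave and subadditive. Moreover,
$$\psi(u,v)\ge1\quad\text{for integers }0\le u\le 2W\text{ and }v>u/2.\tag{2}$$
To see this, take the least $k\ge0$ with $2^k\ge u$. Then $v/2^k\ge1/4$, and the $k$th term alone contributes at least $8(1-2^{-1/4})>1$.

### 3.2 AlgEvidence

Let $\nu$ be a distribution on arms, and put $\Phi_a(J):=\sum_b\nu_b\,\mathbb E\,\phi(G^{ab}(J,X))$. Set $r:=\ell/\varepsilon$ and $L:=\ln(1+K)/\varepsilon$. The following procedure asks the user nothing.

> **Algorithm 1: AlgEvidence$(\nu,D)$**
>
> 1. For each arm $a$, build disjoint layers $F_{a,1},\dots,F_{a,r}$ in turn. A layer $J$ starts empty. While some $j$ outside $J$ and the earlier layers has $\Phi_a(J\cup\{j\})-\Phi_a(J)>\varepsilon c_j/D$, add $j$ to $J$.
> 2. Return the *evidence sets* $F_a:=\bigcup_iF_{a,i}$ and the *popular set* $H:=\{j:\nu\{b:j\in F_b\}\ge1/L\}$.

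Since $\Phi_a\le\ell$, each layer costs at most $\ell D/\varepsilon$. Therefore
$$c(F_a)\le \ell^2D/\varepsilon^2,\qquad c(H)\le L\sum_b\nu_b\,c(F_b)\le L\ell^2D/\varepsilon^2.\tag{3}$$
For $j\notin F_{a,1}\cup\dots\cup F_{a,i}$, the stopping rule gives
$$\sum_b\nu_b\,\mathbb E\,\psi\big(G^{ab}(F_{a,i},X),\,g_j^{ab}(X_j)\big)\le\varepsilon c_j/D.\tag{4}$$

### 3.3 Evidence Sets Are Informative

For the analysis, we divide the questions between two competing arms. Arm $a$ may use the following set against $b$:
$$U_{ab}:=H\cup F_a\cup\{j\notin F_b: j\text{ is not reliable for }(a,b)\}.$$
The two sides overlap only in a cheap set:
$$U_{ab}\cap U_{ba}\subseteq H\cup F_b.\tag{5}$$
Indeed, a question in $U_{ba}\setminus(H\cup F_b)$ lies outside $F_a$ and is not reliable for $(b,a)$. It is then reliable for $(a,b)$, so it is not in $U_{ab}$.

The first lemma says that the winner's share is usually enough to defeat a random rival. Its proof is in Appendix A.

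**Lemma 1 (Sufficient evidence).** *Suppose $\Pr[c(S)>D]\le\varepsilon$, and let $B\sim\nu$ be independent of $X$. Then*
$$\Pr\big[A\ne B\text{ and }\mu^{AB}+G^{AB}(U_{AB},X)\le0\big]\le8\varepsilon.$$

Two arms cannot both defeat each other, so the overlap must reveal something about which one wins.

**Lemma 2 (Information gain).** *Suppose in addition that $\nu$ is within $\varepsilon$ of the law of $A$ in total variation, and that $\max_a\nu_a\le4/5$. Then*
$$I\big(A;\,B,X_{H\cup F_B}\big)\ge2\varepsilon^2.$$

*Proof.* For $a\ne b$, let $E_{ab}$ be the set of $y\in\Omega$ that agree on $U_{ab}\cap U_{ba}$ with some $x$ satisfying $\mu^{ab}+G^{ab}(U_{ab},x)>0$.

The sets $E_{ab}$ and $E_{ba}$ are disjoint. Otherwise their witnesses $x$ and $x'$ would agree on the overlap, and some $z$ would agree with $x$ on $U_{ab}$ and with $x'$ on $U_{ba}$. By (1), this gives $f_a(z)>f_b(z)>f_a(z)$.

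Let $X'$ be an independent copy of $X$. Replacing the law of $A$ by $\nu$, and pairing $(a,b)$ with $(b,a)$, gives
$$\Pr[A\ne B,\ X'\notin E_{AB}]\ge\sum_{a\ne b}\nu_a\nu_b\big(1-P(E_{ab})\big)-\varepsilon\ge\tfrac12\Big(1-\sum_a\nu_a^2\Big)-\varepsilon\ge9\varepsilon.$$
By Lemma 1, $\Pr[A\ne B,\ X\notin E_{AB}]\le8\varepsilon$.

By (5), membership in $E_{ab}$ depends only on the answers in $H\cup F_b$. So the laws of $(A,B,X_{H\cup F_B})$ and $(A,B,X'_{H\cup F_B})$ are at least $\varepsilon$ apart in total variation. Their relative entropy is the stated mutual information, and Pinsker's inequality completes the proof. ∎

## 4 Surveys with a Known Budget

Lemma 2 does not apply once one arm is very likely to win. We then try to certify that arm directly. The *deficit* of arm $a$ in the current instance is
$$\Delta:=\sum_{b\ne a}\max\{0,\,M+1-\mu^{ab}\}.$$
It is an integer in $[0,2KW]$, and it is zero exactly when $a$ is certified.

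The procedure **Verify$(a,D)$** repeats one step. While $\Delta>0$ and some question $j$ lowers $\Delta$ by at least $\Delta c_j/(2D)$ in expectation, it asks $j$.

**Lemma 3 (Verification).** *Verify$(a,D)$ has expected cost at most $2D(1+\ln 2KW)$. If $\Pr[A\ne a\text{ or }c(S)>D]\le1/4$, it certifies $a$ with probability at least $1/2$.*

Put
$$N:=\Big\lceil\frac{1+\ln K}{\varepsilon^3}\Big\rceil,\qquad \Gamma:=\frac N\varepsilon\Big(\frac{(L+1)\ell^2}{\varepsilon^2}+2(1+\ln2KW)\Big)=O(\log^2K\log^2W).$$

> **Algorithm 2: Attempt$(P,D)$**
>
> Run the following round up to $N$ times. Stop on finishing, or just before the cost would exceed $\Gamma D$.
>
> 1. Simulate $K/\varepsilon^2$ independent completions of the answers so far. Let $\nu$ be the empirical law of their winners.
> 2. If some arm has $\nu_a>4/5$, run Verify$(a,D)$.
> 3. Otherwise run AlgEvidence$(\nu,D)$, draw $B\sim\nu$, and ask $H\cup F_B$.

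**Lemma 4 (Known budget).** *If $P$ is a product distribution and $\Pr[c(S)>D]\le\varepsilon^2$, then Attempt$(P,D)$ finishes with probability at least $1-3\varepsilon$.*

Appendix B proves Lemmas 3 and 4.

## 5 Correlated Answers

Now let $P$ satisfy Assumption 1, and let $\bar P$ be the product of its marginals. If no question says much about $Z$ for its cost, then a cheap survey cannot tell $P$ from $\bar P$. The proof is in Appendix C.

**Lemma 5 (Decorrelation).** *Let $0<\eta\le1$, and suppose $I(Z;X_j)\le\eta c_j/C$ for all $j$. For any randomized survey that never spends more than $C$, the laws of its transcript under $P$ and $\bar P$ are within $6\eta^{1/3}$ in total variation.*

We take $\eta:=(\varepsilon^2/12)^3$, which makes this distance at most $\varepsilon^2/2$.

## 6 ShortSurvey

> **Algorithm 3: ShortSurvey$(f,P,M)$**
>
> For $k=0,1,2,\dots$, set $D_k:=2^k\min_jc_j$ and run the following stage. Stop as soon as the survey has finished.
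>
> 1. If $D_k\ge\bar c$, ask all remaining questions.
> 2. While some $j$ has $I(Z;X_j)>\eta c_j/(\Gamma D_k)$ under the current law, ask $j$.
> 3. Run Attempt$(\bar P,D_k)$, where $\bar P$ is the product of the current marginals.

**Theorem 1 (ShortSurvey cost).** *Under Assumptions 1 and 2, ShortSurvey is $M$-safe for every outcome of its coins and runs in time polynomial in the input size. Its expected cost is at most*
$$O\big(\log(2m)\,\log^2K\,\log^2W\big)\cdot\mathrm{OPT}_M(f,P).$$

*Proof.* Safety holds by construction, and Appendix E covers running time. If an arm is certified at the outset, nothing is asked. Otherwise $D_0\le\mathrm{OPT}_M$.

A question in step 2 costs at most $\Gamma D_k/\eta$ times the expected fall in the entropy of $Z$. So, given that stage $k$ starts, its expected cost is at most $\Gamma'D_k$, where $\Gamma':=\Gamma(1+\eta^{-1}\ln m)$.

Let $q_k$ be the probability that stage $k$ starts. Call the stage *bad* if it reaches step 3 and the conditional probability of $c(S)>D_k$ then exceeds $\varepsilon^2/2$. By Markov's inequality, this has probability at most $2\varepsilon^{-2}\Pr[c(S)>D_k]$.

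Suppose the stage reaches step 3 and is not bad. The event $c(S)>D_k$ is determined by running the benchmark with budget $D_k$. By Lemma 5, it has probability at most $\varepsilon^2$ under $\bar P$. By Lemma 4, Attempt finishes with probability at least $0.97$ under $\bar P$. By Lemma 5 again, it finishes with probability at least $3/4$ under the true law. Hence
$$q_{k+1}\le q_k/4+2\varepsilon^{-2}\Pr[c(S)>D_k].$$
Multiply by $D_{k+1}=2D_k$ and sum over the finitely many stages. Since $\sum_kD_k\mathbf 1[c(S)>D_k]\le2c(S)$,
$$\sum_kq_kD_k\le D_0+\tfrac12\sum_kq_kD_k+8\varepsilon^{-2}\,\mathrm{OPT}_M.$$
The expected cost is therefore at most $\Gamma'(2+16\varepsilon^{-2})\,\mathrm{OPT}_M$. ∎

**Corollary 1 (Finding the best arm).** *Under the same assumptions, $A(X)$ can be found without error, in polynomial time, at expected cost $O(\log(2m)\log^2K\log^2(KW))$ times that of any decision tree computing $A$ on $\Omega$.*

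*Proof.* The scores $Kf_a+K-a$ have no ties, and their winner is $A$. A tree determines $A$ exactly when it is $0$-safe for these scores. Apply Theorem 1. ∎

## 7 Certified SurveyUCB

We return to $T\ge K$ users and unknown rewards. The next assumption replaces Assumption 2.

**Assumption 3 (Bounded linear rewards).** Answers are scaled so that $\{0,1\}\subseteq\Omega_j\subseteq[0,1]$. With $\bar x:=(1,x)$, we have $f_a(x)=\langle\beta_a,\bar x\rangle\in[0,1]$ on $\Omega$. The reward noise is conditionally 1-sub-Gaussian.

Let $V_a:=I+\sum\bar X_t\bar X_t^{\mathsf T}$, summed over the fully surveyed users who have received arm $a$. Let $\hat\beta_a$ be the corresponding ridge estimate. Put
$$n:=\big\lceil\sqrt{T/K}\,\big\rceil,\qquad\theta:=\sqrt{(d+1)\ln\big(KT(1+T(d+1))\big)}+\sqrt2.$$

> **Algorithm 4: Certified SurveyUCB**
>
> 1. Fully survey $Kn$ users, assigning the arms in rotation. Choose an $m$-class model $\hat P$, which may depend on these users.
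> 2. Set $\zeta:=\theta\sqrt{(d+1)/\min_a\lambda_{\min}(V_a)}$ and $\omega:=\zeta/(d+1)$. Freeze the integer scores $\tilde f_a(x):=\sum_{j=0}^d\lfloor\hat\beta_{a,j}\bar x_j/\omega\rfloor$.
> 3. For each later user, run ShortSurvey$(\tilde f,\hat P,4(d+1))$.
>    - If some question was left unasked, assign the certified arm.
>    - Otherwise assign an arm maximizing $\langle\hat\beta_a,\bar X_t\rangle+\theta\|\bar X_t\|_{V_a^{-1}}$, and update $V_a$ and $\hat\beta_a$.

**Theorem 2 (Regret and survey cost).** *Suppose Assumption 3 holds.*

*(i) For arbitrary contexts, $\mathbb ER_T=O\big(d\sqrt{KT}\log(dKT)\big)$.*

*(ii) Suppose users are drawn independently from any $P$ with $\mathbb E\bar X\bar X^{\mathsf T}\succeq\kappa I$, where $\kappa>0$. Let $\zeta_T:=\theta\sqrt{2(d+1)/(\kappa n)}$. Then*
$$\mathbb EQ_T\le\alpha T\Big(\mathrm{OPT}_{8\zeta_T}(f,P)+2\bar c\;\mathbb E\,\mathrm{TV}(P,\hat P)\Big)+\bar c\,\big(2\sqrt{KT}+2\big),$$
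*where $\alpha=O(\log(2m)\log^2K\log^2(2dT))$.*

The proof is in Appendix D. For a fixed instance, $\zeta_T=\tilde O(T^{-1/4})$. Since $\Omega$ is finite, $\mathrm{OPT}_{8\zeta_T}=\mathrm{OPT}_0$ for all large $T$.

The total variation term is zero for a known latent class model. For independent answers with unknown laws, let $\hat P$ be the product of the empirical marginals. Then $\mathbb E\,\mathrm{TV}(P,\hat P)\le\sum_j\sqrt{|\Omega_j|/(Kn)}$. In both cases the cost per user is at most $\alpha\,\mathrm{OPT}_0+o(1)$.

## 8 Lower Bounds

Weaker benchmarks can miss nearly all of the savings. Take fair bits, unit costs, $s=\sum_jx_j$, and four arms with scores $2s$, $1$, $s-2d$ and $-s-d$. Asking until a 1 appears finds the winner with at most 2 questions on average. Asking for every feature with a nonzero coefficient, as the target policy of Krishnamurthy and Athey does, takes $d$ questions. Ranking the arms takes at least $d/2$.

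Our benchmark, by contrast, cannot be beaten in the long run.

**Proposition 1.** *Suppose users are independent, every $x\in\Omega$ has probability at least $p>0$, and the best arm always leads by at least $\gamma>0$. Then every policy satisfies*
$$\mathbb EQ_T\ge\big(T-\mathbb ER_T/(p\gamma)\big)\,\mathrm{OPT}_0.$$

*Proof.* Given the past and its coins, the policy applies a decision tree to user $t$. If this tree always returns the best arm, it is $0$-safe and has expected cost at least $\mathrm{OPT}_0$. Otherwise its expected regret is at least $p\gamma$. ∎

The standard reduction from set cover limits the approximation ratio.

**Proposition 2.** *Fix $\delta>0$. Unless NP ⊆ BPP, no polynomial-time $0$-safe survey has ratio $(1-\delta)\ln K$, even for independent binary answers, unit costs and $W=2d+1$.*

*Proof.* Take sets $C_1,\dots,C_d$ covering $K-1$ elements. Give one arm the score $2d$, and give element $e$ an arm with score $2d+1-2\sum_{j:e\in C_j}x_j$. Let $\Omega_j=\{0,1\}$ and $X_j=1$ almost surely. A safe survey can stop after asking $J$ exactly when $J$ is a cover, so $\mathrm{OPT}_0$ is the minimum cover size. Repeating the survey and keeping the smallest cover gives ratio $(1-\delta/2)\ln K$ with high probability. Achieving this ratio is NP-hard (Dinur and Steurer, 2014). ∎

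For independent answers and $W$ polynomial in $K$, the best efficient ratio thus lies between orders $\log K$ and $\log^4K$. We do not determine the exponent, and our constants are far from practical. Theorem 1 also does not compare against surveys that may err or may break ties as they please.

## A Proof of Lemma 1

Let $X'\sim P$, and let $i$ be uniform on $[r]$, with $X,B,X',i$ independent. Write $G=G^{AB}$ and $g_j=g_j^{AB}$, and set
$$\mathcal C:=\{c(S)\le D\},\qquad J:=S\setminus U_{AB},\qquad u:=G(F_{A,i},X').$$

### A.1 An Exchange of Evidence

Passing from $S$ to $U_{AB}$ loses the evidence in $J$ and gains at least the evidence in $F_A\setminus S$. Suppose that $\mathcal C$ holds, $A\ne B$, and $G(J,X)\le G(F_A\setminus S,X)$. Since $X_S$ certifies $A$,
$$\mu^{AB}+G(U_{AB},X)\ge\mu^{AB}+G(S,X)>0.$$
So it suffices to show that $\Pr[\mathcal C,\ G(J,X)>G(F_A\setminus S,X)]\le7\varepsilon$.

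Condition on $B$ and on the benchmark's leaf. This fixes $A$, $S$, $\mathcal C$ and $G(J,X)$, while the answers outside $S$ keep their original product law. We may therefore replace $G(F_A\setminus S,X)$ by $G(F_A\setminus S,X')$ without changing the probability. It remains to prove
$$\Pr[\mathcal C,\ G(F_A\setminus S,X')<u/2]\le2\varepsilon,\tag{6}$$
$$\Pr[\mathcal C,\ G(J,X)>u/2]\le5\varepsilon.\tag{7}$$

### A.2 The Evidence Gained

For $0\le k\le r$, let $\tau_k:=G\big(S\setminus(F_{A,1}\cup\dots\cup F_{A,k}),X'\big)$. This sequence is nonincreasing and does not depend on $i$. If $G(F_A\setminus S,X')<u/2$, then
$$\tau_{i-1}-\tau_i=G(S\cap F_{A,i},X')>u/2.$$
There are two cases.

If $\tau_i\le u/2$, then $\tau_{i-1}-\tau_i>\tau_i$, and (2) gives $\phi(\tau_{i-1})-\phi(\tau_i)\ge1$. At most $\ell$ indices have this property. So this case has probability at most $\ell/r=\varepsilon$.

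If $\tau_i>u/2$, then (2) and subadditivity give
$$\sum_{j\in S\setminus(F_{A,1}\cup\dots\cup F_{A,i})}\psi(u,g_j(X'_j))\ge1.$$
Given $(X,i)$, this sum has expectation at most $\varepsilon c(S)/D$ by (4). So this case and $\mathcal C$ hold together with probability at most $\varepsilon$. This proves (6).

### A.3 The Evidence Lost

If $G(J,X)>u/2$, then (2) and subadditivity give
$$\sum_{j\in J}\min\{1,\psi(u,g_j(X_j))\}\ge1.\tag{8}$$
We bound the expectation of this sum on $\mathcal C$. Inequality (4) does not apply directly, because $X_j$ is correlated with $A$. However, every $j\in J$ lies in $S\setminus(F_A\cup H)$ and is either reliable for $(A,B)$ or a member of $F_B$.

*Reliable questions.* Concavity gives $\psi(u,g)\ge(g/w)\psi(u,w)$ for $0\le g\le w$ and $w>0$. Hence, for reliable $j$ and every value of $X_j$,
$$\psi(u,g_j(X_j))\le\psi(u,w_j^{AB})\le2\,\mathbb E_{X'_j}\psi(u,g_j(X'_j)).$$
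Here $u$ does not depend on $X'_j$, because $j\notin F_A$. Average over $(B,X')$ given $(X,i)$ and apply (4). On $\mathcal C$, the reliable questions contribute at most $2\varepsilon c(S)/D\le2\varepsilon$.

*Questions in $F_B$.* For a fixed arm $a$, define the deterministic function
$$\xi_j^a(v):=\mathbf 1[j\notin F_a\cup H]\;\mathbb E_{B,i,X'}\Big[\mathbf 1[j\in F_B]\min\big\{1,\psi\big(G^{aB}(F_{a,i},X'),g_j^{aB}(v)\big)\big\}\Big].$$
Given $X$, the expected contribution of these questions to (8) is at most $\sum_{j\in S}\xi_j^A(X_j)$.

A question outside $H$ lies in $F_B$ with probability below $1/L$, so $0\le\xi_j^a\le1/L$. By (4), $\mathbb E\,\xi_j^a(X_j)\le\varepsilon c_j/D$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\big(L\xi_j^a(X_j)\big)\le\exp(2L\varepsilon c_j/D).$$
Each answer that the benchmark receives is independent of its earlier answers. Multiplying along its path, the variable
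$$\mathcal M_a:=\exp\Big(L\sum_{j\in S}\big(\xi_j^a(X_j)-2\varepsilon c_j/D\big)\Big)$$
has expectation at most 1 for each fixed $a$. On $\mathcal C$,
$$\sum_{j\in S}\xi_j^A(X_j)\le2\varepsilon+\frac1L\ln\Big(1+\sum_a\mathcal M_a\Big).$$
The right side is nonnegative. By Jensen's inequality, its expectation is at most $2\varepsilon+\ln(1+K)/L=3\varepsilon$.

The two contributions total at most $5\varepsilon$, and Markov's inequality gives (7). Adding (6), (7) and $\Pr[\mathcal C^c]\le\varepsilon$ proves the lemma. ∎

## B Proofs for Surveys with a Known Budget

*Proof of Lemma 3.* Each question asked costs at most $2D$ times the expected relative decrease of $\Delta$. Along any path, the relative decreases of a nonincreasing integer that starts at $\Delta_0\ge1$ sum to at most $1+\ln\Delta_0$. This gives the cost bound.

The conditional probability of $\{A\ne a\text{ or }c(S)>D\}$ is a martingale that starts at or below $1/4$. By Doob's inequality, with probability at least $1/2$ it never exceeds $1/2$. We show that Verify cannot stop at a state where this probability is at most $1/2$ and $\Delta>0$.

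At such a state, answer $v$ to question $j$ lowers the deficit by
$$\delta_j(v)=\sum_{b\ne a}\min\big\{g_j^{ab}(v),\,\max\{0,M+1-\mu^{ab}\}\big\}.$$
Let $S'$ be the set the benchmark asks when it is halted just before its cost exceeds $D$. With probability at least $1/2$, $X_{S'}$ certifies $a$, and then $\sum_{j\in S'}\delta_j(X_j)\ge\Delta$. The event $j\in S'$ is independent of $X_j$. Therefore
$$\sum_j\Pr[j\in S']\,\mathbb E\delta_j(X_j)\ge\Delta/2,\qquad\sum_j\Pr[j\in S']\,c_j\le D.$$
Some $j$ thus has $\mathbb E\delta_j(X_j)\ge\Delta c_j/(2D)$, and Verify continues. ∎

*Proof of Lemma 4.* First ignore the cost cap. Call a round *active* if, at its start, the survey is unfinished and the conditional probability of $c(S)>D$ is at most $\varepsilon$.

Let $\Xi$ be the conditional entropy of $A$, plus 1 if the survey is unfinished. This is a supermartingale with values in $[0,1+\ln K]$.

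An empirical law on $K$ points from $K/\varepsilon^2$ samples has expected total variation error at most $\varepsilon/2$. So $\nu$ has error at most $\varepsilon$ with probability at least $1/2$. Suppose this happens in an active round.

- If some $\nu_a>4/5$, then $\Pr[A\ne a\text{ or }c(S)>D]\le1/5+2\varepsilon<1/4$. By Lemma 3, $\Xi$ falls by at least $1/2$ in expectation.
- Otherwise, by Lemma 2, $\Xi$ falls by at least $2\varepsilon^2$ in expectation.

Each active round therefore lowers $\Xi$ by at least $\varepsilon^2$ in expectation. The expected number of active rounds is at most $(1+\ln K)/\varepsilon^2$, so all $N$ rounds are active with probability at most $\varepsilon$.

By Doob's inequality, the conditional probability of $c(S)>D$ ever exceeds $\varepsilon$ with probability at most $\varepsilon$. Outside these two events, the survey finishes.

Finally, (3) and Lemma 3 bound the expected total cost by $\varepsilon\Gamma D$. So the cap interferes with probability at most $\varepsilon$. ∎

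## C Proof of Lemma 5

Fix the survey's coins. Let $p_{z,j}$ be the law of $X_j$ given $Z=z$, and let $\bar p_j$ be its marginal. Put $h_j(z):=1-\sum_v\sqrt{p_{z,j}(v)\bar p_j(v)}$. Relative entropy dominates squared Hellinger distance, so $\mathbb Eh_j(Z)\le I(Z;X_j)\le\eta c_j/C$.

Run the survey under $\bar P$, and independently draw $z$ from the law of $Z$. Let $j_1,j_2,\dots$ be the questions asked, and let
$$\Lambda_t:=\prod_{s\le t}\sqrt{p_{z,j_s}(X_{j_s})/\bar p_{j_s}(X_{j_s})}.$$
Then $\Lambda_t^2$ is a martingale, and the conditional mean of $\Lambda_t$ is $\Lambda_{t-1}(1-h_{j_t}(z))$.

Put $\rho:=\eta^{1/3}$. Let $\sigma$ be the first time that $|\Lambda_t-1|>\rho$, or the end of the survey if there is none. The questions asked are independent of $z$, so
$$\mathbb E(\Lambda_\sigma-1)^2=2(1-\mathbb E\Lambda_\sigma)=2\,\mathbb E\sum_{t\le\sigma}\Lambda_{t-1}h_{j_t}(z)\le4\,\mathbb E\sum_th_{j_t}(z)\le4\eta.$$
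The final value $\Lambda$ is therefore below $1-\rho$ with probability at most $4\eta/\rho^2=4\rho$. For any event $E$ about the transcript,
$$P(E)=\mathbb E[\Lambda^2\mathbf 1_E]\ge\bar P(E)-2\rho-4\rho.$$
Applying this to $E$ and its complement proves the lemma. ∎

## D Proof of Theorem 2

Assumption 3 gives $|\beta_{a,0}|\le1$ and $\sum_{j\ge1}|\beta_{a,j}|\le1$. Hence $\|\beta_a\|_2\le\sqrt2$. Also $\|\bar x\|_2^2\le d+1$. With these bounds, Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011) give two facts for each arm and any adapted sequence of updates:

- With probability at least $1-1/(KT)$, we have $\|\hat\beta_a-\beta_a\|_{V_a}\le\theta$ at all times up to $T$.
- The sum of $\min\{1,\|\bar X_t\|^2_{V_a^{-1}}\}$ over the updates is at most $2(d+1)\ln(1+T)$.

They apply here because the decision to survey a user fully is made before that user's reward is seen. Let $\mathcal E$ be the event that the first fact holds for all arms. Then $\Pr[\mathcal E^c]\le1/T$.

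On $\mathcal E$, the estimated scores in step 2 are within $\zeta$ of the true scores throughout $\Omega$. Rounding adds at most $(d+1)\omega=\zeta$. So $|\omega\tilde f_a-f_a|\le2\zeta$. With $M=4(d+1)$ we have $\omega M=4\zeta$, and at every point of $\Omega$,
$$f_a-f_b>8\zeta\ \Longrightarrow\ \tilde f_a-\tilde f_b>M\ \Longrightarrow\ f_a>f_b.\tag{9}$$

*Regret.* Step 1 has regret at most $Kn\le2\sqrt{KT}$. On $\mathcal E$, a user who is not fully surveyed has zero regret by (9). By optimism, any other user in step 3 has regret at most $2\theta\min\{1,\|\bar X_t\|_{V_{a_t}^{-1}}\}$. The second fact and the Cauchy–Schwarz inequality give
$$\mathbb ER_T\le2\sqrt{KT}+2\theta\sqrt{2KT(d+1)\ln(1+T)}+1.$$
This proves (i).

*Survey cost.* If $8\zeta_T\ge1$, then $\mathrm{OPT}_{8\zeta_T}=\bar c$ and there is nothing to prove. Otherwise $\kappa n/(d+1)>128\theta^2$. The matrix Chernoff bound (Tropp, 2012) gives, at the end of step 1,
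$$\Pr[\lambda_{\min}(V_a)<\kappa n/2]\le(d+1)e^{-\kappa n/(8(d+1))}\le1/(KT).$$
So with probability at least $1-2/T$, the confidence bounds hold at the end of step 1 and $\zeta\le\zeta_T$. Condition on such an outcome of step 1. Later users are independent of it, and (9) holds.

We have $1/\zeta\le\sqrt{n+1}$, because $\lambda_{\min}(V_a)\le n+1$. After a common shift, $\tilde f$ and $M$ therefore satisfy Assumption 2 with $W=O(d\sqrt T)$. By (9), every tree that is $8\zeta_T$-safe for $f$ is $M$-safe for $\tilde f$.

Changing the law of a user between $P$ and $\hat P$ changes the expected cost of any survey by at most $\bar c\,\mathrm{TV}(P,\hat P)$. By Theorem 1, each later user has expected cost at most
$$\alpha\,\mathrm{OPT}_M(\tilde f,\hat P)+\bar c\,\mathrm{TV}(P,\hat P)\le\alpha\big(\mathrm{OPT}_{8\zeta_T}(f,P)+2\bar c\,\mathrm{TV}(P,\hat P)\big).$$
Step 1 adds at most $2\bar c\sqrt{KT}$, and the failure event adds at most $2\bar c$. This proves (ii). ∎

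## E Implementation Issues

**Running time.** The input lists the costs, the tables $f_{a,j}$, and the class and answer probabilities as rational numbers. ShortSurvey has $O(1+\log(\bar c/\min_jc_j))$ stages, each with $O(\log K)$ rounds. Certificates and deficits are read off from (1). The posterior of $Z$ is a table with $m$ entries. The function $\Phi_a$ needs no enumeration of $\Omega$, because under a product law
$$\mathbb E\,2^{-G^{ab}(J,X)/2^k}=\prod_{j\in J}\mathbb E\,2^{-g_j^{ab}(X_j)/2^k}.$$

**Precision.** The tests in AlgEvidence and in step 2 of ShortSurvey compare a real number with a positive threshold. It suffices to accept whenever the number exceeds the threshold, and to reject whenever it is below half the threshold. This preserves (4) and the hypothesis of Lemma 5. It at most doubles the corresponding costs, so we double $\Gamma$. Polynomially many bits of precision are then enough.

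**Unexpected answers.** If a user's answers have probability zero under $\hat P$, the survey asks all remaining questions. This keeps it safe on all of $\Omega$ and leaves its expected cost under $\hat P$ unchanged.
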